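# The Price of Batching in Inpatient Overflow Management

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Sun, Dai, and Shi (2024) speed up their overflow algorithm by *batching*. The policy network is evaluated once per decision epoch, waiting patients draw their wards independently, and a patient who draws a full ward draws again. We ask how much this costs, and whether the loss comes from the independent draws or from the redrawing.

**Methodology/Results:** For wards of size of order $n$ in the Halfin–Whitt regime, the optimal long-run average cost has order $\sqrt n$. We prove that the best batched policy loses $O(n^{1/4})$, and that this rate is attained under first-in-first-out and random processing orders. If the whole batch is redrawn whenever it is infeasible, the loss falls to $O(1)$. This rate is also attained. Over a finite horizon, we prove corresponding upper bounds for arbitrary loads and daily profiles.

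**Managerial Implications:** The leading loss from batching is caused by the way conflicts over beds are resolved. Resolving them jointly removes that loss without further evaluations of the policy network.

## 1. Introduction

When a ward is full, a hospital can keep a patient waiting or place her in another ward. Dai and Shi (2019) model this choice as a Markov decision process (MDP), whose action space is too large to enumerate. Sun, Dai, and Shi (2024) therefore assign patients one at a time and train the resulting *atomic* policy by proximal policy optimization (PPO). To save computation, they also freeze the routing probabilities during each decision epoch. This batching roughly halves their training time, with little observed change in cost.

Atomic decomposition loses nothing when the state is updated after every assignment (Dai, Wu, and Zhang 2025). That guarantee does not cover batching, which has two possible sources of error. First, independent draws cannot split a queue into prescribed parts. Second, the draws may overfill a ward and must then be repaired. The multinomial formula of Sun et al. (2024, Lemma 1) assumes that no repair is needed. We show that the repair can be the larger source of error, by an unbounded factor.

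### 1.1. Paper Overview and Contribution

1. **Sharp rates.** Redrawing individual patients has worst-case loss $\Theta(n^{1/4})$, while redrawing the batch has worst-case loss $\Theta(1)$ (Theorems 1–3). Both are measured against the exact optimum of the periodic MDP.

2. **The cause of the difference.** A multinomial batch conditioned on feasibility can reproduce an optimal action in mean, with small variance. The randomness of arrivals makes that variance cheap. Redrawing individual patients cannot, in general, both respect a priority and fill a ward.

3. **General systems.** Over a finite horizon, redrawing the batch has relative loss $O(\lambda^{-1/2})$, where $\lambda$ is the smallest mean arrival count between epochs. The bound is uniform in capacities, loads, and discharge patterns (Theorem 4).

4. **Compatibility with PPO.** The closed-form probability ratio of Sun et al. gives the exact policy gradient when the batch is redrawn. When patients are redrawn, it can give the wrong sign (Proposition 1).

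## 2. Literature Review

### 2.1. Atomic Actions and Feasibility

Atomic actions were introduced by Feng, Gluzman, and Dai (2021). The closest guarantee to ours is that of Dai, Wu, and Zhang (2025), which requires one policy evaluation per atomic step. To our knowledge, no optimality bound was known for frozen probabilities.

Chen et al. (2026) enforce feasibility with an optimization-based decoder, and bound its discounted loss by a Taylor remainder of the post-action value function. Braverman, Gurvich, and Huang (2020) also expand value functions, with overflow as an example. We borrow this idea and prove the smoothness it needs for the average-cost problem. Huang and Ontañón (2022) study experimentally the use of unmasked probabilities with masked sampling. Proposition 1 concerns a batched form of that mismatch.

### 2.2. Randomization in Large Systems

Los and Sauerwald (2022) study load balancing with information frozen during a batch. For weakly coupled MDPs, Yan, Wang, and Ying (2024) and Hong et al. (2026) improve on square-root optimality gaps, using policies that choose the action counts. Here the counts must be drawn at random.

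Conditioning independent draws goes back to rejective sampling (Hájek 1964). Fitting an exponential family to prescribed means is the idea of maximum-entropy rounding (Asadpour and Saberi 2010). Our value function estimate uses the contraction theorem of Hairer and Mattingly (2011), which Shen, Stannat, and Obermayer (2013) applied to Bellman operators.

## 3. Model Formulation

### 3.1. Parallel-server System

There are $J$ wards. Ward $j$ has $N_j$ beds and admits class $j$ patients, in order of arrival, whenever it has room. Class $i$ may overflow to ward $j\ne i$ if $(i,j)$ belongs to a set $\mathcal R$ of routes.

Each day has epochs $h=0,\dots,m-1$, where $0$ is midnight and interval $h$ follows epoch $h$. Class $j$ arrivals in interval $h$ are Poisson with mean $\lambda_j^h>0$. At midnight, each patient in a bed of ward $j$ is selected with probability $\mu_j\in(0,1]$ to leave that day. A selected patient leaves in interval $h$ with probability $p_j^h$. These primitives are independent. We write $\lambda=\min_{j,h}\lambda_j^h$, and $|\cdot|$ for the $\ell_1$ norm.

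### 3.2. MDP Model

**State.** The state is $s=(x,y,h)$. Here $x_j$ counts the patients in ward $j$ or its queue, and $y_j\le\min(x_j,N_j)$ counts the selected patients still present. At midnight $y=0$, and we denote the state by $x$. The queue lengths are $q_j=(x_j-N_j)^+$, and the idle-bed counts are $I_j=(N_j-x_j)^+$.

**Action.** A feasible action is a nonnegative integer vector $f=(f_{ij})_{(i,j)\in\mathcal R}$ with $\sum_j f_{ij}\le q_i$ and $\sum_i f_{ij}\le I_j$. We write $f_{ii}=q_i-\sum_{j\ne i}f_{ij}$ for the number left waiting, which is not counted in $|f|$. The post-action count vector is $x^f$. It lies in the box
$$\mathcal B(x)=\{z\in\mathbb Z^J:\ z_j\text{ lies between }x_j\text{ and }N_j\text{ for all }j\}.$$

**State transition.** The next count vector is $x^f+A-D$, where $A$ and $D$ count arrivals and departures. As in Section 3.2 of Sun et al. (2024), the midnight selection is made among the $\min(x_j,N_j)$ patients in bed before the action, and is revealed after it. Thus $(D,y')$, with $y'$ the next value of $y$, is independent of $A$ and has a law that does not depend on $f$.

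**Cost.** The one-epoch cost is $g(s,f)=\sum_iC_if_{ii}+\sum_{\mathcal R}B_{ij}f_{ij}$. All coefficients are positive, and $K_0$ denotes the largest.

**Policy and objective.** Let $\gamma(\pi)$ be the limit superior of the expected average cost per day, starting from $x=N$ at midnight. Let $\gamma^*$ be its infimum over all nonanticipating policies.

## 4. Batched Policies and Resampling

### 4.1. Two Resampling Rules

A batched policy specifies a distribution $\kappa(\cdot\mid s,i)$ for each state and class. The outcome $i$ means waiting, and we require it to have positive probability. An outcome $j$ with $(i,j)\in\mathcal R$ means overflow. Softmax outputs approximate every such distribution. Independent draws give the multinomial law
$$M_\kappa(f\mid s)=\prod_i q_i!\prod_j\frac{\kappa(j\mid s,i)^{f_{ij}}}{f_{ij}!}.$$
We compare two ways of enforcing feasibility.

- **Patient resampling** is the rule of Sun et al. Patients are processed in some order, and each redraws until her choice is available.
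- **Batch resampling** repeats all the draws until they are jointly feasible. Its law is $M_\kappa(f\mid s)/Z_\kappa(s)$ on feasible actions, where $Z_\kappa(s)>0$ is the probability of feasibility. No order is involved.

Let $\gamma^{\rm pat}$ and $\gamma^{\rm bat}$ be the infima of the average cost over $\kappa$ under the two rules. The former depends on the ordering rule.

### 4.2. Approximating an Optimal Action

We call $f$ a *forest action* if its routes form a forest in the bipartite graph of queued classes and wards with idle beds. Such an action uses fewer than $J$ routes.

**Lemma 1.** *Let $f^*$ be a feasible forest action and let $\varepsilon>0$.*

*(a) There is a $\kappa$ such that patient resampling, in any order, gives*
$$\mathbb E|f-f^*|\le(2J+1)\sqrt{J|f^*|}+\varepsilon.$$

*(b) There is a $\kappa$ such that batch resampling gives*
$$|\mathbb Ef-f^*|\le\varepsilon,\qquad \mathbb E|f-f^*|^2\le J|f^*|+\varepsilon.$$

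The proof is in Appendix A. Both parts allow square-root fluctuations, but only (b) centers them at the target. The next lemma shows why this matters. Let $\Delta_j$ denote the forward difference in coordinate $j$.

**Lemma 2.** *Let $Q(f)=g(s,f)+W(x^f)$, where $|\Delta_jW|\le H_1$ and $|\Delta_i\Delta_jW|\le H_2$ on $\mathcal B(x)$ for all $i,j$. Then*
$$\inf_\kappa\mathbb E^{\rm pat}Q-\min Q\le(K_0+2H_1)(2J+1)\sqrt{J|q|},\qquad
\inf_\kappa\mathbb E^{\rm bat}Q-\min Q\le4JH_2|q|.$$

*Proof.* Among actions with given row and column sums, $Q$ is affine. Vertices of a transportation polytope are integral and have forest support. Hence $Q$ has a forest minimizer $f^*$. Since $|x^f-x^{f^*}|\le2|f-f^*|$, Lemma 1(a) gives the first bound.

For the second, join $x^{f^*}$ to $x^f$ by a shortest lattice path, of length $d$. This path stays in $\mathcal B(x)$. On its $k$th step, in direction $\pm e_j$, the increment of $W$ is within $kH_2$ of $\pm\Delta_jW(x^{f^*})$. These errors total at most $H_2d^2$. As $g$ is affine, there is a vector $b$ with
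$$Q(f)-Q(f^*)\le b\cdot(f-f^*)+4H_2|f-f^*|^2 .$$
Apply Lemma 1(b) and let $\varepsilon\to0$. $\square$

### 4.3. The PPO Ratio

Let $\kappa_\theta$ be smooth in $\theta$ and positive on all permitted outcomes, and let $\pi_\theta$ be the law of the executed action. Section 5.3 of Sun et al. (2024) uses the ratio
$$r_{\theta,\eta}(f\mid s)=\prod_{i,j}\left(\frac{\kappa_\theta(j\mid s,i)}{\kappa_\eta(j\mid s,i)}\right)^{f_{ij}}.$$

**Proposition 1.** *Fix a state and an advantage function $a(f)$ with $\mathbb E_{\pi_\eta}a=0$. Under batch resampling, $\mathbb E_{\pi_\eta}[r_{\theta,\eta}a]$ and $\mathbb E_{\pi_\theta}a$ have the same sign for every $\theta$, and the same gradient at $\theta=\eta$. Under patient resampling, their derivatives at $\theta=\eta$ can have opposite signs.*

*Proof.* Under batch resampling,
$$\mathbb E_{\pi_\eta}[r_{\theta,\eta}a]=\frac{Z_{\kappa_\theta}(s)}{Z_{\kappa_\eta}(s)}\,\mathbb E_{\pi_\theta}a .$$
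The first factor is positive and equals one at $\eta$, where the second factor vanishes. This proves the first claim.

For the second, let two patients of different classes approach one bed in random order. They request it with probabilities $\theta_1,\theta_2$, and placing them saves $2$ and $1$, respectively. Up to a constant, the expected cost is $-2\theta_1(1-\theta_2/2)-\theta_2(1-\theta_1/2)$. At $\eta=(1/2,1/2)$ its value is $-9/8$ and its $\theta_2$-derivative is $-1/4$. Let $f_2$ indicate that patient 2 is placed. The surrogate has derivative
$$\mathbb E[(4f_2-2)a]=4\cdot\tfrac38\left(-1+\tfrac98\right)=\tfrac3{16}.\qquad\square$$

## 5. The Price of Batching

### 5.1. Upper Bounds

**Assumption 1.** *Consider systems indexed by $n$, with $J$, $m$, the routes, the costs, $\mu_j$, and $p_j^h>0$ fixed. For fixed $\nu_j>0$ and $\beta_j^h\in\mathbb R$,*
$$N_j=\lceil\nu_jn\rceil,\qquad \lambda_j^h=\mu_jN_jp_j^h-\beta_j^h\sqrt n,\qquad \sum_h\beta_j^h>0 .$$

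Each ward thus has square-root spare capacity. Its predictable swing in occupancy during the day is on the same scale as its random fluctuation.

**Theorem 1.** *Under Assumption 1, there are $c,K>0$ such that, for all large $n$ and every ordering rule,*
$$c\sqrt n\le\gamma^*\le K\sqrt n,\qquad \gamma^{\rm pat}-\gamma^*\le Kn^{1/4},\qquad \gamma^{\rm bat}-\gamma^*\le K .$$

The proof is in Appendix B. It shows that Lemma 2 applies with $|q|$, $H_1$, and $H_2$ of orders $\sqrt n$, $1$, and $n^{-1/2}$ in mean square. It needs no convexity of the value function and no uniqueness of the optimal action.

### 5.2. Matching Lower Bounds

Suppose two classes share a ward, and the best action places all of class 1 and fills the remaining beds from class 2. Under patient resampling, too many class 2 requests displace class 1 patients, and too few leave beds empty. When the classes are interleaved, both errors cannot be avoided at once.

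**Theorem 2.** *Let Assumption 1 hold. Suppose ward $k$ accepts overflow from classes 1 and 2, and put $b_i=C_i-B_{ik}$ for $(i,k)\in\mathcal R$. Assume $b_2>0$ and $b_1>b_i$ for every such $i\ne1$. Let the order be uniformly random, or first-in-first-out (FIFO) with constant arrival rates during the last interval of the day.*

*There is a $\beta_0$ such that, if all $\beta_j^h\ge\beta_0$, then for some $c>0$ and all large $n$,*
$$\gamma^{\rm pat}-\gamma^*\ge c\,n^{1/4}.$$

The theorem holds for every fixed $m$, and no choice of network or training method avoids it. Its cost condition holds, for example, at ward 5 of the five-ward network of Sun et al., with one daily epoch, daily holding cost $8\times6=48$, and overflow costs $(30,35)$.

The independent draws themselves also have a positive price.

**Theorem 3.** *Let Assumption 1 hold with $m=1$, $J=2$, $\mathcal R=\{(1,2)\}$, $C_1=C_2=2$, $B_{12}=3$, and $\beta_1^0=\beta_2^0=\beta$. If $\beta$ is large enough, then $\min(\gamma^{\rm pat},\gamma^{\rm bat})-\gamma^*\ge c$ for some $c>0$ and all large $n$.*

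Both theorems are proved in Appendix D.

### 5.3. Arbitrary Loads and Daily Profiles

Assumption 1 excludes overloaded wards and intervals without discharges, both of which occur in the case study of Sun et al. Over a finite horizon it can be dropped. Fix an initial state and a horizon of $T$ epochs. Define $v^*$, $v^{\rm pat}$, and $v^{\rm bat}$ as the corresponding infima of expected total cost, allowing $\kappa$ to depend on time.

**Theorem 4.** *There is a $K$, depending only on $J$, $T$, and the costs, such that for every ordering rule*
$$v^{\rm pat}\le v^*+K\big(1+\sqrt{v^*}\big),\qquad\text{and}\qquad v^{\rm bat}\le\Big(1+\frac K{\sqrt\lambda}\Big)v^*\quad\text{if }\lambda\ge K^2 .$$

The proof is in Appendix C.

### 5.4. Practical Implementation

Literal redrawing is slow when $\kappa$ heavily oversubscribes a ward. The following variant can be sampled efficiently. A patient who draws ward $j$ also draws one of its idle beds uniformly, and we condition on all chosen beds being distinct.

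If ward $j$ receives $l\le I_j$ patients, this multiplies the weight of the action by $I_j!/\big((I_j-l)!\,I_j^{\,l}\big)$. The factor is log-concave in $l$ and does not depend on $\kappa$. Hence the proofs of Lemma 1(b), the first claim of Proposition 1, and the upper bounds for batch resampling apply unchanged.

The resulting law is a weighted distribution on matchings of patients to beds. Dummy vertices turn the matchings of each size into perfect matchings. The permanent algorithm of Jerrum, Sinclair, and Vigoda (2004) then samples this law approximately in polynomial time.

## 6. Conclusion

Under Assumption 1, one policy evaluation per epoch suffices to come within a constant of the optimal average cost, provided conflicts are resolved for the batch as a whole. Resolving them patient by patient can raise the loss to order $n^{1/4}$.

These results concern the best policy in each class and do not show that PPO finds it. The constants are not calibrated to any hospital. The lower bounds require large safety margins, and Theorem 2 does not cover class-priority orders. Whether a well-chosen state-dependent order always gives a bounded loss remains open.

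## Appendix A. Proof of Lemma 1

Let $F$ be the support of $f^*$. The case $F=\emptyset$ is trivial.

**Part (a).** For small $\delta>0$, set $\kappa(j\mid s,i)=(1-\delta)f^*_{ij}/q_i$ on $F$, and give the remaining mass to waiting. Let $\hat f$ count the patients' first draws. Each $\hat f_e$ is binomial with variance at most $f_e^*$, so
$$\mathbb E|\hat f-f^*|\le\sqrt{J|f^*|}+\delta|f^*|.$$

Call a patient *displaced* if her first draw is refused. Number the wards that fill in the order in which they fill. Let $d_l$ count the displaced patients whose first draw was ward $l$, and let $r_l$ count the displaced patients finally placed there. Then
$$d_l=\sum_i\hat f_{il}-I_l+r_l.$$
A patient counted in $r_l$ was refused by a ward that filled earlier, so $\sum_{l\le k}r_l\le\sum_{l<k}d_l$. Summing the identity over $l\le k$, and using the feasibility of $f^*$, gives
$$d_k\le\sum_{l\le k}\Big(\sum_i\hat f_{il}-I_l\Big)\le|\hat f-f^*|.$$
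Each displaced patient changes the action by at most two in norm. Hence $|f-f^*|\le(2J+1)|\hat f-f^*|$, which proves (a).

**Part (b).** For $\theta\in\mathbb R^F$, take $\kappa(j\mid s,i)/\kappa(i\mid s,i)=e^{\theta_{ij}}$ on $F$, and zero on other routes. The conditioned law is proportional to
$$\prod_{e\in F}\frac{e^{\theta_ef_e}}{f_e!}\ \prod_{v}\varphi_v\Big(\sum_{e\ni v}f_e\Big).\tag{1}$$
Here $\varphi_i(l)=\mathbf 1\{l\le q_i\}/(q_i-l)!$ for a class, and $\varphi_j(l)=\mathbf 1\{l\le I_j\}$ for a ward.

*Mean.* The support of (1) contains $f^*$, zero, and every unit vector. Its convex hull therefore has interior points $z$ arbitrarily close to $f^*$. Let $Z(\theta)$ be the total mass of (1). For interior $z$, the function $\log Z(\theta)-\theta\cdot z$ tends to infinity with $|\theta|$. At its minimizer, $\mathbb Ef=z$.

*Variance.* Log-concave sequences without internal zeros are closed under products, reflection, and convolution (Hoggar 1974). Fix $e=(i,j)\in F$, delete it, and root the two resulting trees at $i$ and $j$. Working up from the leaves, define
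$$G_v(k)=\sum_{l\ge0}\varphi_v(k+l)H_v(l),$$
where $H_v$ is the convolution, over the children $v'$ of $v$, of the sequences $e^{\theta_{vv'}l}G_{v'}(l)/l!$. At a leaf, $H_v$ is the unit mass at zero. By induction, every $G_v$ is log-concave. Hence so is
$$a_k:=k!\,\mathbb P(f_e=k)\ \propto\ e^{\theta_ek}G_i(k)G_j(k).$$

The ratio $\rho(k)=a_{k+1}/a_k$ is thus nonincreasing on the support of $f_e$. Direct summation gives $\mathbb E\rho(f_e)=\mathbb Ef_e$ and $\mathbb E[f_e\rho(f_e)]=\mathbb E[f_e(f_e-1)]$. Therefore
$$\operatorname{Var}f_e-\mathbb Ef_e=\operatorname{Cov}\big(f_e,\rho(f_e)\big)\le0.$$
It follows that $\mathbb E|f-z|^2\le J\sum_e\operatorname{Var}f_e\le J|z|$. Let $z\to f^*$. $\square$

## Appendix B. Proof of Theorem 1

Under Assumption 1, $n$ is always taken large, and $c,K$ denote positive constants independent of $n$ and of the policy.

### B.1. Smoothing by Arrivals

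For a function $V$ of the state, put
$$W_s(z)=\mathbb EV(S'),\qquad S'=(z+A-D,\ y',\ h+1\bmod m).$$
If $P$ is Poisson with mean $a$, then
$$\mathbb E\Delta\phi(P)=\mathbb E\Big[\phi(P)\frac{P-a}{a}\Big],\qquad
\mathbb E\Delta^2\phi(P)=\mathbb E\Big[\phi(P)\frac{P(P-1)-2aP+a^2}{a^2}\Big].$$
The two multipliers have $L^2$ norms $a^{-1/2}$ and $\sqrt2/a$. Independence of the arrivals and the Cauchy–Schwarz inequality give
$$|\Delta_jW_s(z)|\le\frac{\|V(S')\|_2}{\sqrt\lambda},\qquad
|\Delta_i\Delta_jW_s(z)|\le\min\Big\{\frac{\sqrt2\,\|V(S')\|_2}{\lambda},\ \frac{\|\Delta_jV(S')\|_2}{\sqrt\lambda}\Big\}.\tag{2}$$

### B.2. Stability under Every Policy

Fix a midnight state $x$ with idle counts $I_j$, and let $X'$ be the next midnight state. The net input to ward $j$ in interval $h$ is
$$\mu_jp_j^hI_j-\beta_j^h\sqrt n+\xi_j^h.\tag{3}$$
Here $\xi_j^h$ is a centered difference of a Poisson and a binomial variable, and it does not depend on the actions. Put $\Xi=n^{-1/2}\sum_{j,h}|\xi_j^h|$. For each fixed $a$, the Poisson and binomial moment generating functions bound $\mathbb Ee^{a\Xi}$ uniformly in $x$ and large $n$. The bound does not depend on the $\beta_j^h$.

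A *relaxed policy* may replace the current count vector by any point of its box at each epoch. Every policy is a relaxed policy. Define
$$\psi(u)=u^++2u^-,\qquad \Phi(x)=\sum_j\exp\Big(\alpha\,\psi\Big(\frac{x_j-N_j}{\sqrt n}\Big)\Big).$$

**Lemma 3.** *There are $\alpha>0$ and $\rho<1$ such that the following hold under every relaxed policy.*

*(a) Throughout the day, the count vector stays within $|x-N|+K\sqrt n(1+\Xi)$ of $N$.*

*(b) $\mathbb E\Phi(X')\le\rho\Phi(x)+K$.*

*(c) For each $M$ there is a $c>0$ with $\mathbb P(X'=x')\ge cn^{-J/2}$ whenever $|x-N|,|x'-N|\le M\sqrt n$.*

*Proof.* Fix $j$. Let $u=(x_j-N_j)/\sqrt n$, and let $u'$ be its value at the next midnight. Put $\bar\Xi=\Xi+\sum_h|\beta_j^h|$ and $\zeta=\sum_h(\xi_j^h/\sqrt n-\beta_j^h)$.

An action moves the scaled count toward zero without crossing zero. Sum (3) from the last upward or downward move, or from midnight if there is none. This gives
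$$-\bar\Xi\le u'\le\max(u+\zeta,\bar\Xi)\quad\text{if }u\ge0,$$
$$-(1-\mu_j)|u|-\bar\Xi\le u'\le\mu_j|u|+\bar\Xi\quad\text{if }u<0.$$
The same argument bounds the absolute scaled count by $|u|+\bar\Xi$ at all epochs, which proves (a).

For $u\ge0$ we obtain $\psi(u')\le\max(\psi(u)+\zeta,2\bar\Xi)$. The variable $\zeta$ has a fixed negative mean and bounded exponential moments. Hence $\mathbb Ee^{\alpha\zeta}\le\rho<1$ for small $\alpha$. For $u<0$ we obtain $\psi(u')\le\max(\tfrac12,1-\mu_j)\psi(u)+2\bar\Xi$. In both cases $\mathbb Ee^{\alpha\psi(u')}\le\rho e^{\alpha\psi(u)}+K$, which proves (b).

For (c), write $X'=Y+A$, where $A$ counts the arrivals in the last interval and is independent of $Y$. By (a), $\mathbb E|Y+\mathbb EA-N|\le K\sqrt n$. So this norm is at most $2K\sqrt n$ with probability at least $1/2$. On that event, Stirling's formula gives $\mathbb P(A=x'-Y\mid Y)\ge cn^{-J/2}$. $\square$

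Let $X_d$ be the state at midnight of day $d$, with $X_0=N$. Part (b) gives $\sup_d\mathbb E\Phi(X_d)\le K$. Now let $\mathcal G$ be a set of states given by a fixed bounded box, with nonempty interior, in the coordinates $(x-N)/\sqrt n$. Markov's inequality and part (c) give
$$\mathbb P(X_d\in\mathcal G)\ge c\quad\text{for every policy and every }d\ge1.\tag{4}$$

### B.3. The Optimality Equation

We use the following result.

> **Hairer and Mattingly (2011, Theorem 3.1).** Let a Markov kernel $P$ satisfy $P\Psi\le\rho'\Psi+K'$, with $\Psi\ge0$ and $\rho'\in(0,1)$. Suppose $P(x,\cdot)\ge p\,\nu$ on $\{\Psi\le M\}$, for a probability measure $\nu$, some $p\in(0,1)$, and some $M>2K'/(1-\rho')$. Then there are $b>0$ and $\bar\rho<1$, depending only on $\rho',K',M,p$, such that $\|Pw\|_*\le\bar\rho\|w\|_*$, where
> $$\|w\|_*=\sup_{x\ne\tilde x}\frac{|w(x)-w(\tilde x)|}{2+b\Psi(x)+b\Psi(\tilde x)}.$$

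Take $\Psi=\sqrt\Phi$, and let $\nu$ be uniform on $\{|x-N|\le\sqrt n\}$. By Lemma 3 and Jensen's inequality, every midnight-to-midnight kernel satisfies these hypotheses with the same constants.

Let $\mathcal Tw(x)$ be the minimum expected cost of one day with terminal cost $w$. Fix $x\ne\tilde x$. Let $P$ use a $\tilde w$-optimal policy from $x$, and a $w$-optimal policy from all other states. Then
$$(\mathcal Tw-\mathcal T\tilde w)(x)-(\mathcal Tw-\mathcal T\tilde w)(\tilde x)\le P(w-\tilde w)(x)-P(w-\tilde w)(\tilde x).$$
So $\mathcal T$ is a $\bar\rho$-contraction on the complete space of functions with finite $\|\cdot\|_*$, modulo constants. Lemma 3(a) gives $\|\mathcal T0\|_*\le K\sqrt n$. Hence $\mathcal T^k0$ converges, modulo constants, to a function $V$ such that, for some constant $\gamma$,
$$\mathcal TV=V+\gamma,\qquad V(N)=0,\qquad |V|\le K\sqrt n\,\Psi,\qquad \gamma\le K\sqrt n.\tag{5}$$

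At other epochs, let $V(s)$ be the minimum expected remaining cost of the day, with terminal cost $V$. Put
$$Q(s,f)=g(s,f)+W_s(x^f),\qquad \ell(s,f)=Q(s,f)-\min_{f'}Q(s,f')\ge0.$$
Then $\min_fQ(s,f)=V(s)+\gamma\mathbf 1\{h=0\}$. Since $\mathbb E|V(X_d)|$ is bounded in $d$, telescoping gives, for every policy,
$$\gamma(\pi)-\gamma=\limsup_{d\to\infty}\frac1d\sum_{t<md}\mathbb E\,\ell(S_t,f_t).\tag{6}$$
In particular, $\gamma=\gamma^*$. Applying (4) to $\{\sqrt n\le x_j-N_j\le2\sqrt n\text{ for all }j\}$ gives $\gamma^*\ge c\sqrt n$.

### B.4. Completing the Proof

Let $\Gamma(s)=\max_{z\in\mathcal B(x)}\|V(S')\|_2$. We claim that under every policy,
$$\mathbb E\,\Gamma(S_t)^2\le Kn,\qquad \mathbb E|q(S_t)|^2\le Kn.\tag{7}$$
The second bound follows from Lemma 3(a,b).

For the first, follow the given policy until epoch $t$, move to a maximizing $z$, and act optimally afterward. This is a relaxed policy, and $\mathbb E\Gamma(S_t)^2$ equals $\mathbb EV(S_{t+1})^2$ under it. Now $V(S_{t+1})$ is the conditional expectation of the day's remaining cost, if any, plus $V$ at midnight. Both terms have second moment at most $Kn$, by Lemma 3 and (5). This proves (7).

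By (2), Lemma 2 applies with $H_1=K\Gamma(s)/\sqrt n$ and $H_2=K\Gamma(s)/n$. For each rule we can therefore choose a stationary $\kappa$, independent of the order, with
$$\mathbb E^{\rm pat}\ell(s,f)\le1+K\Big(1+\frac{\Gamma(s)}{\sqrt n}\Big)\sqrt{|q|},\qquad
\mathbb E^{\rm bat}\ell(s,f)\le1+\frac{K\,\Gamma(s)\,|q|}{n}.$$
By (7) and Cauchy–Schwarz, the expectations of these bounds are at most $Kn^{1/4}$ and $K$. Equation (6) completes the proof. $\square$

## Appendix C. Proof of Theorem 4

The distance between two states at the same epoch is $|x-\tilde x|+|y-\tilde y|$.

**Lemma 4.** *Let two copies of the system, a leader and a follower, be at distance $d$. For any action of the leader, the follower has an action whose cost differs by at most $K_0d$ and which keeps the distance at most $d$.*

*The transitions can be coupled so that the distance does not increase. The only exception is the transition after midnight, which may add at most the pre-action distance.*

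*Proof.* By following a shortest path, it suffices to treat $\tilde x=x\pm e_j$. Copy the action if it is feasible. Otherwise exactly one bed or queue constraint is violated, by one unit, and we drop one overflow counted in that constraint. In either case the post-action counts differ by one, and the costs differ by at most $K_0$.

Give the copies the same arrivals, and give matched patients the same selections and departures. Each unit of difference in $y$ then persists or becomes a unit of difference in $x$. At midnight, each unmatched patient in bed creates at most one further unit. $\square$

Let $V_t$ be the optimal cost with $t$ epochs remaining. By Lemma 4, it is Lipschitz with constant $L_t=K_0+2L_{t-1}$, where $L_0=0$. By (2), Lemma 2 applies at every epoch with $H_1=L_T$ and $H_2=L_T/\sqrt\lambda$.

Choose $\kappa$ within $\varepsilon$ of the bounds in Lemma 2, and let $v$ be the expected total cost of the resulting policy. Every waiting patient incurs either a holding or an overflow cost, so $\sum_{t<T}\mathbb E|q(S_t)|\le Kv$. Summing the one-epoch losses gives
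$$v\le v^*+K\sqrt v+T\varepsilon\quad\text{under patient resampling},$$
$$v\le v^*+Kv/\sqrt\lambda+T\varepsilon\quad\text{under batch resampling}.$$
Solve for $v$, enlarge $K$, and let $\varepsilon\to0$. $\square$

## Appendix D. Proofs of the Lower Bounds

Put $\beta=\min_{j,h}\beta_j^h$, $\hat q(x)=|q(x)|/\sqrt n$, and $w=\lceil n^{1/4}\rceil$. Two midnight states are *neighbors* if they are at distance one.

### D.1. Two Estimates

The first estimate shows that, with a large safety margin, one assignment has little effect on future cost.

**Lemma 5.** *There is a $K$, independent of the $\beta_j^h$, such that the following hold for large $\beta$ and then large $n$.*

*(a) For neighbors $x,\tilde x$,*
$$|V(x)-V(\tilde x)|\le Ke^{\hat q(x)},\qquad |W_x(x)-W_{\tilde x}(\tilde x)|\le Ke^{\hat q(x)-\beta}.$$

*(b) If $f,\tilde f$ are feasible at $x$ and $|x^f-x^{\tilde f}|\le2$, then*
$$|W_x(x^f)-W_x(x^{\tilde f})|\le Ke^{\hat q(x)-\beta}.$$

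*Proof.* **Step 1.** Run any policy for one day from $x$. Let $E$ be the event that some count $X_j$ is at least $N_j-2$ at one of the next $m$ epochs, including the next midnight. At epoch $h=0,\dots,m$, define
$$a_j=n^{-1/2}\Big(X_j-N_j+2+\mu_jI_j\sum_{l\ge h}p_j^l\Big),\qquad a=\sum_ja_j^+,$$
where $I_j$ is the initial idle count. Initially $a\le\hat q(x)+1$. Overflow cannot increase $a$, because a donor's $a_j$ stays nonnegative.

By (3), interval $h$ changes $a_j$ by $\xi_j^h/\sqrt n-\beta_j^h$. It therefore raises $a$ by at most $\sum_j|\xi_j^h|/\sqrt n$. If some $a_j$ is nonnegative afterward, this bound improves by $\beta$. On $E$ that happens at least once, so $\hat q(X')\le\hat q(x)+1+\Xi-\beta$. Consequently,
$$\mathbb P(E)\le\mathbb E\big[\mathbf 1_Ee^{\hat q(X')}\big]\le Ke^{\hat q(x)-\beta}.\tag{8}$$

**Step 2.** Call $x$ *slack* if $x_j<N_j$ for all $j$. We show by induction that $V_k=\mathcal T^k0$ satisfies, for all neighbors,
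$$|V_k(x)-V_k(\tilde x)|\le\varepsilon+2K_0e^{\hat q(x)}\mathbf 1\{x\text{ is not slack}\},\tag{9}$$
with $\varepsilon$ chosen below. The case $k=0$ is clear.

Assume (9) for $V_k$. Let a leader start from $x$ and, after its midnight action, act optimally for terminal cost $V_k$. Suppose a follower is within distance two at the next epoch and then imitates the leader as in Lemma 4. Let $d'\le2$ be their final distance.

Outside $E$, neither copy has a queue at the later epochs, and all states within distance two of $X'$ are slack. So the follower's excess cost after the midnight action, including terminal cost, is at most
$$\varepsilon d'+\mathbf 1_E\big(2mK_0+4K_0e^{\hat q(X')+1}\big).$$
By (8), its expectation is at most
$$\varepsilon\,\mathbb Ed'+K_1e^{\hat q(x)-\beta},\tag{10}$$
where $K_1$ does not depend on $\varepsilon$ or $\beta$. Set $\mu=\min_j\mu_j$ and $\varepsilon=2K_1e^{-\beta}/\mu$.

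Now take neighbors $x,\tilde x$. Start the leader from the one with smaller $V_{k+1}$, let it act optimally, and let the follower imitate throughout.

- If $x$ is not slack, the difference in $V_{k+1}$ is at most $K_0+2\varepsilon+K_1e^{\hat q(x)+1-\beta}$. This satisfies (9) for large $\beta$.
- If $x$ is slack, neither copy has a midnight queue, and the extra patient is in bed. Outside $E$ no overflow occurs, so the copies coincide at the next midnight if she is selected. Hence $\mathbb Ed'\le1-\mu+2\mathbb P(E)\le1-\mu/2$ for large $\beta$, and (10) is at most $\varepsilon$.

This proves (9). Letting $k\to\infty$ gives the first bound in (a), and makes (10) valid for terminal cost $V$. In the other two comparisons, the copies are within distance two at the next epoch. Applying (10) with each copy as leader gives both bounds. $\square$

The second estimate shows that a binomial law cannot concentrate near an interior target.

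**Lemma 6.** *Fix $\delta>0$ and an integer $L\ge1$. Let $u,M$ be integers with $\delta\sqrt n\le u\le M-\delta\sqrt n$. Suppose an integer random variable $Z$ satisfies $\mathbb P(Z=k)=a\binom Mk\tau^k$ for $|k-u|\le4Lw$, where $a,\tau\ge0$. Then, for large $n$,*
$$\mathbb P(|Z-u|>Lw)\ge c(\delta,L)>0.$$

*Proof.* On this window, the second difference of $\log\binom Mk$ is at least $-1/k-1/(M-k)\ge-4/(\delta\sqrt n)$. Put $v=2Lw+1$. For $|k-u|\le Lw$,
$$\mathbb P(Z=k+v)\,\mathbb P(Z=k-v)\ge e^{-4v^2/(\delta\sqrt n)}\,\mathbb P(Z=k)^2.$$
The exponent is bounded, so $\mathbb P(Z=k)\le K[\mathbb P(Z=k+v)+\mathbb P(Z=k-v)]$. The points $k\pm v$ are distinct and farther than $Lw$ from $u$. Summing over $k$ gives $\mathbb P(|Z-u|\le Lw)\le K\,\mathbb P(|Z-u|>Lw)$. $\square$

### D.2. Proof of Theorem 2

Let $\mathcal G$ consist of the midnight states with
$$q_1/\sqrt n\in[1,2],\qquad I_k/\sqrt n\in[4,5],\qquad q_2/\sqrt n\in[6,7],$$
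and $0\le x_j-N_j\le\sqrt n/J$ for all other $j$. On $\mathcal G$, only ward $k$ has idle beds, and $\hat q\le10$.

**The cost of an error.** Let $2\delta=\min\{b_2,\ b_1-\max_{i\ne1}b_i\}$. Choose $\beta_0$ so that the bound in Lemma 5(b) is at most $\delta$ on $\mathcal G$. Placing a class 2 patient in an idle bed then lowers $Q$ by at least $\delta$. So does replacing an overflow patient of another class by a class 1 patient. Since $q_1\le I_k\le q_2$, we can first fill the ward and then make all such replacements. Hence
$$\ell(x,f)\ge\delta\big[(I_k-|f|)+(q_1-f_{1k})\big].\tag{11}$$

**The order.** Call the order *mixed* if its last $Lw$ patients include at least $w$ from class 1. We show that, for a suitable constant $L$, the event that $X_d\in\mathcal G$ and the order is not mixed has probability $o(1)$, uniformly in $d$ and the policy.

For random order, class 1 makes up at least a tenth of the queue. Take $L=20$ and apply Chebyshev's inequality.

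For FIFO, the last interval contains at least $Lw$ arrivals with probability $1-o(1)$. Their classes are independent, and class 1 has probability bounded away from zero. For large $L$, the last $Lw$ arrivals therefore include $w$ class 1 patients with probability $1-o(1)$. The last $w$ class 1 arrivals are still waiting because $q_1\ge w$. The order is then mixed.

By (4), on each day $d\ge1$ the state is in $\mathcal G$ and the order is mixed with probability at least $c$. Condition on such a state and order.

**The draws.** Give each class $i$ patient an independent request for ward $k$, with probability
$$\frac{\kappa(k\mid x,i)}{\kappa(k\mid x,i)+\kappa(i\mid x,i)}.$$
Under patient resampling, she is placed exactly when she requests and a bed remains. Let $Z$ count the requests from patients outside class 1 who precede the last $Lw$ patients. Put $u=I_k-q_1$.

- Suppose $Z>u+(L+1)w$. If all these requests are granted, then $f_{1k}\le I_k-Z\le q_1-w$. Otherwise the ward fills before the last $Lw$ patients, and again $f_{1k}\le q_1-w$.
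- Suppose $Z<u-(L+1)w$. Then $|f|\le q_1+Z+Lw\le I_k-w$.

In both cases (11) gives $\ell\ge\delta w$.

Condition further on the requests from classes other than 1 and 2. They contribute some $Z_0\le\sqrt n$ to $Z$. The remainder is binomial with at least $5\sqrt n$ trials, while $u-Z_0\in[\sqrt n,4\sqrt n]$. Lemma 6 gives $\mathbb P(|Z-u|>(L+1)w)\ge c$, whatever $\kappa$ is.

Thus $\mathbb E\ell\ge cn^{1/4}$ at every midnight after the first. Equation (6) completes the proof. $\square$

### D.3. Proof of Theorem 3

Until $\beta$ is fixed below, constants do not depend on it. Put $U(x)=V(x)-2|q(x)|$.

Each overflow raises the immediate cost by one. By Lemma 5(b), for large $\beta$ the null action is therefore optimal whenever $\hat q(x)\le\beta/2$. At such states $U(x)=W_x(x)-\gamma^*$. Use the second bound of Lemma 5(a) when $\hat q(x)\le\beta/2-1$, and the first bound otherwise. This gives
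$$|\Delta_jU(x)|\le Ke^{2\hat q(x)-\beta/2}\quad\text{for all }x.\tag{12}$$

Let $\beta\ge4$, and let $\mathcal G$ consist of the states with $q_1/\sqrt n\in[\beta+1,\beta+2]$ and $I_2/\sqrt n\in[3,4]$. The feasible actions are $f=0,\dots,I_2$. From any post-action point in $\mathcal B(x)$, equation (3) gives
$$\hat q(X')\le2+\Xi,\qquad \mathbb P(X_2'\ge N_2)\le\mathbb P(\Xi\ge\beta-4)\le Ke^{-\beta}.$$
By (12) and (2), $\mathbb EU(X')$ has first differences $O(e^{-\beta/2})$ and second differences $O(e^{-\beta/2}/\sqrt n)$ on this box. Moreover,
$$Q(x,f)=2q_1+f+2\sum_{j}\mathbb E(X_j'-N_j)^++\mathbb EU(X').$$
With probabilities computed under action $f$, it follows that
$$Q(x,f+1)-Q(x,f)=1-2\,\mathbb P(X_1'>N_1)+O(e^{-\beta/2}),$$
$$Q(x,f+1)-2Q(x,f)+Q(x,f-1)=2\sum_j\mathbb P(X_j'=N_j)+O(e^{-\beta/2}/\sqrt n).$$

Here $X_1'-N_1=(q_1-f-\beta\sqrt n)+\xi_1^0$. The term in parentheses lies in $[-3\sqrt n,2\sqrt n]$. It is at least $\sqrt n$ at $f=0$, and at most $1-\sqrt n$ at $f=I_2-1$.

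The variable $\xi_1^0/\sqrt n$ converges to a nondegenerate centered normal law that does not depend on $\beta$. Conditioning on departures and using Stirling's formula gives $\mathbb P(X_1'=N_1)\ge c/\sqrt n$ and $\mathbb P(X_j'=N_j)\le K/\sqrt n$.

Now fix $\beta$ large. The second differences of $Q(x,\cdot)$ lie in $[c/\sqrt n,K/\sqrt n]$. Its first slope is at most $-c$, and its last slope is at least $c$. A minimizer $f^*$ is therefore at distance at least $c\sqrt n$ from both $0$ and $I_2$, and
$$\ell(x,f)\ge\frac{c}{\sqrt n}\,|f-f^*|\,\big(|f-f^*|-1\big).$$

Under either resampling rule, $\mathbb P(f=k)$ has the form $a\binom{q_1}{k}\tau^k$ for $k<I_2$. Lemma 6 gives $\mathbb P(|f-f^*|>w)\ge c$. Since $w^2\ge\sqrt n$, we obtain $\mathbb E\ell(x,f)\ge c$ on $\mathcal G$ for every $\kappa$. Equations (4) and (6) complete the proof. $\square$
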